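# Deep RKHM without Perron–Frobenius Bounds: Logarithmic, Linear, and Quadratic Dependence on the Matrix Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep RKHM composes functions from reproducing kernel Hilbert $C^*$-modules over $d\times d$ matrices. Its known generalization bound, of order $\sqrt{d/n}$, assumes that the Perron–Frobenius operators of the layers are bounded. This assumption fails for standard kernels. We determine the dependence on $d$ when only the module norms of the layers are bounded. For Gaussian kernels, we prove a bound of order $\sqrt{\log d/n}$, up to logarithms of $n$, at every fixed depth. For Laplacian kernels, the answer depends on the norm in the exponent. The sample complexity is polylogarithmic in $d$ for the Hilbert–Schmidt norm, has exponent exactly one for the entrywise $\ell_1$ norm, and has exponent exactly two for the $\ell_1$ norm of the Pauli coefficients. The logarithmic bound comes from a contraction principle for completely Lipschitz maps. The lower bounds hold for every learning rule and come from decoding a Reed–Muller code with two layers.

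## 1 Introduction

Deep kernel methods learn a composition of functions from reproducing kernel spaces [3, 4]. Hashimoto, Ikeda, and Kadri [1] extended them to reproducing kernel Hilbert $C^*$-modules (RKHMs). Each layer of their model outputs a $d\times d$ matrix, and both the layers and the loss are measured in operator norm. Their generalization bound has order $\sqrt{d/n}$, whereas flattening the matrices gives $d/\sqrt n$. This improvement is the main statistical argument for using a $C^*$-algebra.

The bound of [1] assumes that the Perron–Frobenius operator of each inner layer is bounded. Under this assumption, the whole network lies in a ball of the first RKHM, so the class is contained in a shallow one. Moreover, for separable Gaussian and Laplacian kernels, no layer satisfies the assumption (Proposition 2.1). The basic question therefore remains: does the operator norm reduce the sample complexity when only the module norms of the layers are controlled?

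We answer this question for the two forms of kernel used in the experiments of [1], namely $\kappa(z-z')I$ and $\kappa(z-z')zz'^*$. Depending on $\kappa$, the gain is exponentially larger than that in [1], of the same order, or absent. All three cases occur among Laplacian kernels (Table 1).

The paper makes three contributions.

- We prove a contraction principle whose dependence on the number of parameters is logarithmic. Its hypothesis, complete Lipschitz continuity, is preserved by products and compositions (Proposition 4.3).
- We derive generalization bounds for deep RKHM with no assumption on Perron–Frobenius operators. For Gaussian kernels, the dependence on $d$ and $n$ is optimal up to logarithms of $n$ (Theorem 4.1).
- We find the exact exponent of $d$ in the sample complexity for three families of kernels. The exponents are $0$, $1$, and $2$ (Theorem 5.1).

| Constraint | Hidden kernels | Dependence of the sample size on $d$ |
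|---|---|---|
| Perron–Frobenius norms [1] | those satisfying the assumption | at most $d$ |
| Module norms (ours) | Gaussian, Matérn, Hilbert–Schmidt Laplacian | polylogarithmic |
| Module norms (ours) | entrywise Laplacian | $d$, with optimal exponent |
| Module norms (ours) | Pauli Laplacian | $d^2$, with optimal exponent |
| Module norms (ours) | any with Hölder feature maps | at most $d^2$ |

*Table 1: Sample complexity at fixed depth, up to powers of $\log d$ and of the inverse accuracy.*

## 2 Preliminaries

### 2.1 Matrix-valued kernels and RKHM

As in [1], the layers take values in real matrices, so we work with $\mathcal A=\mathbb R^{d\times d}$ and real Hilbert spaces. An $\mathcal A$-valued positive definite kernel can be written as $k(x,x')=\phi(x)^*\phi(x')$, where $\phi(x):\mathbb R^d\to\mathcal K$ is an operator into a Hilbert space. Its RKHM is the completion of the functions $\sum_i k(\cdot,x_i)a_i$, $a_i\in\mathcal A$, in the norm $\|\sum_i\phi(x_i)a_i\|$. Its unit ball is therefore

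$$\{\,x\mapsto\phi(x)^*c\ \mid\ c:\mathbb R^d\to\mathcal K,\ \|c\|\le1\,\}.\tag{1}$$

See [1, 2] for background.

### 2.2 Perron–Frobenius operator on RKHM

Given kernels $k,k'$ and a map $f$, the Perron–Frobenius operator is the $\mathcal A$-linear map determined by $P_fk(\cdot,x)=k'(\cdot,f(x))$. Its boundedness is known to be restrictive for analytic kernels [5]. In the present setting, there is also an elementary obstruction.

**Proposition 2.1.** *Let $k(z,z')=k'(z,z')=\kappa(z-z')I$ on $\mathcal A$, where $\kappa$ is continuous and positive definite, vanishes at infinity, and satisfies $\kappa(0)=1$. Then no $f$ in the RKHM of $k$ has a bounded Perron–Frobenius operator.*

**Notation.** The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector or the operator norm. A vector $h\in\mathcal H$ is identified with an operator $\mathbb R\to\mathcal H$. We put $|z|^2=z^*z$ and $\|z\|_2=\|z\|_{\rm HS}/\sqrt d$, so that $\|z\|_2\le\|z\|$. Constants $C$, and those implicit in $\lesssim$ and $\gtrsim$, depend only on the depth and the fixed kernel parameters unless stated otherwise. We adopt the usual measurability conventions for suprema. Proofs are given in Appendix A.

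## 3 Deep RKHM

Let $k_1$ be any $\mathcal A$-valued positive definite kernel on a set $\mathcal X$, with $\|k_1(x,x)\|\le1$. Let $\kappa$ be a positive definite function on $\mathcal A$ with $\kappa(0)=1$. For $j=2,\dots,L$, let the hidden kernel $k_j$ have either of the types

$$k_j(z,z')=\kappa(z-z')I\quad\text{(separable)},\qquad k_j(z,z')=\kappa(z-z')\,zz'^*\quad\text{(product)}.$$

With $\mathcal M_j$ the RKHM of $k_j$, define

$$\mathcal F_L=\{f_L\circ\cdots\circ f_1\mid \|f_j\|_{\mathcal M_j}\le1\ \ (j=1,\dots,L)\}.$$

The output of every layer has norm at most one. We consider three families of functions $\kappa$.

**Example 3.1 (radial kernels).** Let

$$\kappa(z)=\int e^{-s^2\|z\|_2^2/2}\,d\nu(s)$$

for a fixed probability measure $\nu$ on $[0,\infty)$. We assume $1-\kappa(z)\le A\|z\|_2^b$ for some $A,b>0$. This family contains the Gaussian and Matérn kernels and the Laplacian kernel $e^{-\gamma\|z\|_2}$.

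**Example 3.2 (entrywise and Pauli kernels).** Let $(b_\iota)$ be an orthonormal basis of $\mathcal A$ for $\|\cdot\|_2$, and put $\zeta_\iota(z)=\operatorname{tr}(b_\iota^*z)$. For fixed $0<\beta<2$ and $\gamma>0$, let

$$\kappa(z)=\exp\Big(-\frac{\gamma^\beta}{d^2}\sum_\iota|\zeta_\iota(z)|^\beta\Big).\tag{2}$$

The *entrywise kernel* uses the basis $\sqrt d\,e_ae_b^*$. For $\beta=1$, it is the Laplacian kernel of [1] with coefficient $\gamma d^{-3/2}$. The *Pauli kernel* is defined for $d=2^m$. It uses the basis

$$\bigotimes_{l=1}^m\begin{pmatrix}0&1\\1&0\end{pmatrix}^{a_l}\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{b_l},\qquad (a,b)\in\mathbb F_2^{2m}.$$

Since $d^{-2}\sum_\iota\zeta_\iota(z)^2=\|z\|_2^2$, Jensen's inequality gives

$$\kappa(z)\ge\exp(-\gamma^\beta\|z\|_2^\beta)\tag{3}$$

for both bases. Thus both kernels have a modulus of continuity independent of $d$. Setting $\beta=2$ in (2) gives a Gaussian kernel for either basis.

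## 4 Generalization Bound

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)\in\mathcal X\times\mathcal A$, where $\|y\|\le1$. We bound

$$\Delta_n=\mathrm E\sup_{f\in\mathcal F_L}\Big\|\mathrm E|f(x)-y|^2-\frac1n\sum_{i=1}^n|f(x_i)-y_i|^2\Big\|.$$

The supremum dominates the generalization gap studied in [1]. By McDiarmid's inequality, it is at most $\Delta_n+4\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

For $\mathcal L\subset\mathbb R^n$, let $\hat R_n(\mathcal L)=\mathrm E\sup_{\ell\in\mathcal L}|n^{-1}\sum_i\sigma_i\ell_i|$, where the $\sigma_i$ are independent uniform signs. Symmetrization gives $\Delta_n\le2\mathrm E\hat R_n(\mathcal L)$ for

$$\mathcal L=\{(\|(f(x_i)-y_i)p\|^2)_{i\le n}\mid f\in\mathcal F_L,\ \|p\|\le1\}\subset[0,4]^n.\tag{4}$$

### 4.1 Bound for radial kernels

**Theorem 4.1.** *Let $\kappa$ be radial with $\nu$ supported in $[0,\gamma]$, for example $\kappa(z)=e^{-\gamma^2\|z\|_2^2/2}$. For every $k_1$, every choice of layer types, and every distribution,*

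$$\Delta_n\le C_0\,L\,(1+\gamma+\gamma^2)^L\,\log^2(2n)\sqrt{\frac{\log(2d)}n},$$

*where $C_0$ is an absolute constant. For any radial kernel of Example 3.1 and any $\varepsilon\in(0,1]$,*

$$\Delta_n\le\varepsilon+(2/\varepsilon)^C\log^2(2n)\sqrt{\frac{\log(2d)}n}.$$

The factor $\sqrt{\log d/n}$ is necessary when $n\ge\log d$. Indeed, take $f=0$ and let $y$ be diagonal with independent uniform entries in $\{0,1\}$.

To prove Theorem 4.1, we replace the boundedness of Perron–Frobenius operators by the following property. For $h\in\mathcal H$, let $D(h)=\begin{pmatrix}0&h^*\\h&0\end{pmatrix}$, acting on $\mathbb R\oplus\mathcal H$.

**Definition 4.2 (complete Lipschitz constant).** Let $G$ map $\Theta\subset\mathcal H$ to the operators between two Hilbert spaces. We denote by $[G]$ the infimum of $\sup_\theta\|X(\theta)\|\cdot\sup_{\theta'}\|Y(\theta')\|$ over all Hilbert spaces $\mathcal K$ and all factorizations

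$$G(\theta)-G(\theta')=X(\theta)\,\big(D(\theta-\theta')\otimes I_{\mathcal K}\big)\,Y(\theta')\qquad(\theta,\theta'\in\Theta).$$

Since $\|D(h)\|=\|h\|$, this constant dominates the ordinary Lipschitz constant.

For real functions $F_1,\dots,F_n$ on $\Theta$, a set $J$ of indices is *$\varepsilon$-shattered* if there are thresholds $s_i$ with the following property: for each $\sigma\in\{\pm1\}^J$, some $\theta_\sigma\in\Theta$ satisfies $\sigma_i(F_i(\theta_\sigma)-s_i)\ge\varepsilon$ for all $i\in J$.

**Proposition 4.3 (contraction principle).** *Let $\Theta$ lie in a Euclidean ball of radius $R$ in $\mathbb R^P$. Let $F_1,\dots,F_n:\Theta\to\mathbb R$ satisfy $[F_i]\le T$. Then every $\varepsilon$-shattered set has at most*

$$24\,(TR/\varepsilon)^2\log(2P)$$

*elements. If also $|F_i|\le4$, then, with an absolute constant $C_0$,*

$$\hat R_n\big(\{(F_i(\theta))_i\mid\theta\in\Theta\}\big)\le\frac{C_0}{\sqrt n}\Big(1+TR\sqrt{\log(2P)}\,\log^{3/2}(2n)\Big).$$

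The next two lemmas allow us to estimate $T$ layer by layer. Write $\|G\|_\infty=\sup_\theta\|G(\theta)\|$.

**Lemma 4.4.** *The following rules hold.*

1. $[G+G']\le[G]+[G']$, $\ [G^*]=[G]$, $\ [G\otimes I]\le[G]$, *and* $[G\oplus G']\le\max([G],[G'])$.
2. *Both $[GG']$ and $[G\otimes G']$ are at most* $[G]\|G'\|_\infty+\|G\|_\infty[G']$.
3. *A linear vector-valued map $\theta\mapsto A\theta$ has constant at most $\|A\|$. For vector-valued $v$, we have* $[G\circ v]\le[G][v]$.

The Gaussian kernel has the feature map

$$\psi(v)=e^{-\|v\|^2/2}\bigoplus_{k\ge0}\frac{v^{\otimes k}}{\sqrt{k!}}$$

into the symmetric Fock space. It satisfies $\langle\psi(v),\psi(v')\rangle=e^{-\|v-v'\|^2/2}$.

**Lemma 4.5.** *On $\{\|v\|\le r\}$, we have $[\psi]\le1+r$ in every dimension.*

Finally, the coefficients $c_j$ in (1) can have Euclidean norm $\sqrt d$, which is too large for Proposition 4.3. The following representation lets us use unit vectors as parameters instead. Let $\xi$ be a feature map of $\kappa$, let $\phi_1$ be one of $k_1$, and put $z_j(x)=f_j\circ\cdots\circ f_1(x)$.

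**Lemma 4.6.** *Set $\Phi_1=\phi_1$ and*

$$\Phi_{j}(x)=\begin{cases}\xi(z_{j-1}(x))\otimes I&\text{if layer $j$ is separable},\\ \xi(z_{j-1}(x))\otimes\Phi_{j-1}(x)&\text{if layer $j$ has product type.}\end{cases}$$

*Then $z_j(x)=\Phi_j(x)^*Q_j$ for contractions $Q_j$ that do not depend on $x$.*

### 4.2 Bound for other kernels

**Theorem 4.7.** *For every $k_1$, every distribution, and every $\varepsilon\in(0,1]$, the bound*

$$\Delta_n\le\varepsilon+\Big(\frac{2\log(2nd)}\varepsilon\Big)^C\sqrt{\frac{d^\alpha}n}$$

*holds in the following cases.*

1. *It holds with $\alpha=1$ for the entrywise kernels, with any choice of layer types.*
2. *It holds with $\alpha=2$ for arbitrary $\mathcal A$-valued hidden kernels whose feature maps satisfy $\|\phi_j(z)\|\le1$ and $\|\phi_j(z)-\phi_j(z')\|\le A\|z-z'\|^a$ on the unit ball, for fixed $A,a>0$. This case includes the Pauli kernels.*

Both parts use a matrix form of the perceptron argument for covering numbers [6].

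**Lemma 4.8.** *Let $V_1,\dots,V_n:\mathbb R^d\to\mathcal K$ be contractions, and let $c:\mathbb R^r\to\mathcal K$. There are $M\le\|c\|_{\rm HS}^2/\varepsilon^2$ indices $i_t$ and unit vectors $u_t\in\mathbb R^d$, $v_t\in\mathbb R^r$ such that*

$$\Big\|V_i^*c-\varepsilon\sum_{t=1}^MV_i^*V_{i_t}u_tv_t^*\Big\|\le\varepsilon\qquad(i=1,\dots,n).$$

## 5 Learning Deep RKHMs

### 5.1 Sample complexity

Let $\mathcal R(f)=\|\mathrm E|f(x)-y|^2\|$. Given $\kappa$ and $L$, let $N(d,\varepsilon)$ be the least $n$ with the following property. For every $k_1$ and every choice of layer types, some learning rule maps $n$ samples to a function $\hat f$ such that

$$\mathrm E\,\mathcal R(\hat f)\le\inf_{f\in\mathcal F_L}\mathcal R(f)+\varepsilon$$

for all distributions with $\|y\|\le1$. The function $\hat f$ need not belong to $\mathcal F_L$.

**Theorem 5.1.** *Fix $L\ge2$, and let $\varepsilon\in(0,1]$.*

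1. *For radial kernels, $N(d,\varepsilon)\le(2/\varepsilon)^C\log^2(2d)$.*
2. *Put $\alpha=1$ for entrywise kernels and $\alpha=2$ for Pauli kernels. Then*
$$N(d,\varepsilon)\le d^\alpha\,(2\log(2d)/\varepsilon)^C.$$
3. *For the same kernels and every $\delta>0$, there are a constant $C_\delta$ and arbitrarily large $d$ such that*
$$N\big(d,(\log d)^{-C_\delta}\big)\ge d^{\alpha-\delta}.$$
*This holds already for the linear first kernel $k_1(x,x')=xx'^*$ on the unit ball of $\mathcal A$ and separable hidden kernels.*

*Consequently, the infimum of the exponents $a\ge0$ for which $N(d,\varepsilon)\le d^a\operatorname{poly}(1/\varepsilon)$ is $0$ for radial kernels, $1$ for entrywise kernels, and $2$ for Pauli kernels.*

Within the family (2), the exponent is therefore discontinuous at the Gaussian kernel. It is zero for $\beta=2$ and equals $\alpha$ for every $\beta<2$.

### 5.2 Decoding with two layers

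The lower bound combines two facts. A matrix product can evaluate many parity checks of a code at once, and a kernel (2) can read their common parity. Put $K_d=\sqrt{2\log(2d)}$.

**Lemma 5.2.** *Let $q\ge2$ be a power of two, let $r\ge2$ be even, and define $d$ by $d^\alpha=q^r$. Put $n_0=\binom{q+r-2}{r-1}$. There are contractions $x_1,\dots,x_{n_0}\in\mathcal A$ with the following property. For every $\sigma\in\{\pm1\}^{n_0}$, there is a contraction $c\in\mathcal A$ such that, for all $i$ and $\iota$,*

$$m_{i\iota}:=qK_d\,\zeta_\iota(x_ic)\in\mathbb Z\cap[-q,q],\qquad(-1)^{m_{i\iota}}=\sigma_i.$$

**Lemma 5.3.** *The unit ball of the scalar RKHS of (2) contains a function $g$ with the following property. Suppose that $\|z\|\le1$ and that all the numbers $m_\iota=qK_d\zeta_\iota(z)$ are integers in $[-q,q]$ with $(-1)^{m_\iota}=s$. Then $s\,g(z)\gtrsim q^{-3/2}K_d^{-1}$.*

**Remark 5.4.** The lower bound is not caused by the roughness of the kernel. The radial Laplacian kernel is also nonsmooth, and it has exponent zero. Conversely, Appendix A gives real analytic kernels, depending on $d$ and $\delta$, for which two layers need $d^{2-\delta}$ samples. Their feature maps are $1$-Lipschitz for $\|\cdot\|_2$, as is the Gaussian feature map with $\gamma=1$. Thus ordinary Lipschitz constants cannot yield Theorem 4.1.

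## 6 Connection and Comparison with Existing Studies

### 6.1 Comparison to bounds for deep kernel methods

The closest work is [1]. Later operator-theoretic bounds [7, 8] also assume bounded composition operators. Bounds for deep vector-valued RKHSs [4] avoid that assumption, but grow polynomially with the output dimension. Complexity bounds for kernel ladders [9, 10] concern hierarchies of scalar kernels.

Theorem 4.1 allows an arbitrary matrix-valued first kernel and a matrix product in every layer. Each layer may have Hilbert–Schmidt norm $\sqrt d$. Our upper bounds also apply when the layers are restricted to subalgebras, as in [1], since this only shrinks the class.

### 6.2 Comparison to bounds for neural networks

The vector contraction inequalities [11, 12] use ordinary Lipschitz constants and in general incur a power of the dimension. Magen and Shamir [13] showed that Lipschitz functions of matrix-valued linear predictors can have exponential sample complexity in the norm bounds. Proposition 4.3 identifies a stronger hypothesis under which the dependence is polynomial in the norms and logarithmic in the dimension.

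Like the approximate description length of Daniely and Granot [14], our hypothesis is verified through closure rules. Their bounds, and the width-independent bound of Shamir [15], depend polynomially on the Frobenius norms of the layers.

### 6.3 Connection with quantum information and coding theory

Definition 4.2 is an instance of the relative $\gamma_2$ norm from the quantum adversary method [16, 17]. The entropy step in the proof of Proposition 4.3 is Nayak's argument for random access codes [18]. Aaronson [19] used such codes to bound the fat-shattering dimension of quantum states. The idea that copies of a state can replace operations depending on it appears in [20]. Our proof joins these ideas by a direct estimate on Gaussian feature vectors. The line sums in Lemma 5.2 are the classical local checks of Reed–Muller codes [21].

## 7 Conclusion and Limitations

We determined how the sample complexity of deep RKHM depends on the matrix size under module norm constraints. With radial kernels, the dependence is polylogarithmic at every fixed depth. With the entrywise Laplacian kernel, the linear dependence suggested by [1] has the correct exponent. After a change of basis in that kernel, the dependence is quadratic, as it is for flattened matrices.

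The constant in Theorem 4.1 is exponential in the depth unless $\gamma=O(1/L)$. The powers of $1/\varepsilon$ in the other upper bounds grow with the depth and are not optimized. The lower bounds concern worst-case distributions and inverse polylogarithmic accuracy, and we do not prove them at constant accuracy. For noncommutative polynomial kernels such as $z^2(z'^2)^*$, Theorem 4.7 gives an exponent of at most two, and we do not know the exact value at general depth.

## A Proofs

Besides standard facts on kernels and Rademacher averages, we use the following results.

**(F1) Entropy inequalities** [22]. Let $\rho,\rho'$ be positive matrices of trace one. Write $S(\rho)=-\operatorname{tr}\rho\log\rho$, and let $\|\cdot\|_{\rm tr}$ be the trace norm. The Fuchs–van de Graaf and Pinsker inequalities state that

$$\tfrac12\|\rho-\rho'\|_{\rm tr}\ge1-\|\sqrt\rho\sqrt{\rho'}\|_{\rm tr},\qquad\operatorname{tr}\rho(\log\rho-\log\rho')\ge\tfrac12\|\rho-\rho'\|_{\rm tr}^2.$$

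Next, let $\rho$ be the uniform average of such matrices $\rho_\sigma$, $\sigma\in\{\pm1\}^J$, and let $\rho_{i,\pm}$ be the averages conditioned on $\sigma_i=\pm1$. Then

$$\sum_{i\in J}\Big(S(\rho)-\tfrac12S(\rho_{i,+})-\tfrac12S(\rho_{i,-})\Big)\le S(\rho).$$

This is the superadditivity of mutual information over independent bits, a consequence of strong subadditivity.

**(F2) Covering numbers** [23, Theorem 1]. Consider a class of functions bounded by one. For $0<\varepsilon<1$, its $\varepsilon$-covering number in $L_2$ of any probability measure is at most $(2/\varepsilon)^{C_1v}$. Here $v$ is the largest size of a $c_1\varepsilon$-shattered set, and $c_1,C_1$ are absolute constants.

**(F3) Matrix Rademacher series** [24, Theorem 4.1.1]. For $d\times d$ matrices $B_\iota$ and independent uniform signs $\sigma_\iota$,

$$\mathrm E\Big\|\sum_\iota\sigma_\iota B_\iota\Big\|\le K_d\max\Big(\Big\|\sum_\iota B_\iota B_\iota^*\Big\|,\Big\|\sum_\iota B_\iota^*B_\iota\Big\|\Big)^{1/2}.$$

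We also record some properties of $\psi$. It is $1$-Lipschitz, since $2-2e^{-t^2/2}\le t^2$. Its values span a dense subspace and their inner products are translation invariant. Hence there are orthogonal operators $W(v)$ with $W(v)\psi(u)=\psi(u+v)$. Let $\mathcal N$ be the operator that multiplies tensors of degree $k$ by $k$. The squared norms of the components of $\psi(v)$ form a Poisson distribution with mean $\|v\|^2$.

### Proof of Proposition 2.1

The function $f$ is a uniform limit of finite combinations of kernel sections, so it vanishes at infinity. Take $M$ points $z_i$, and let their norms and mutual distances tend to infinity. The norm of $u=M^{-1}\sum_ik(\cdot,z_i)$ tends to $M^{-1/2}$. On the other hand, $P_fu=M^{-1}\sum_ik(\cdot,f(z_i))$ tends to $k(\cdot,0)$, which has norm one. Thus $\|P_f\|\ge\sqrt M$ for every $M$. $\square$

### Proof of Proposition 4.3

By translation, we may center the ball at zero. We may also assume that the factorizations of the $F_i$ attain the bound $T$, by increasing $T$ slightly and taking a limit. Put $t=T/\varepsilon$ and $m=t^2R^2$. If $m<1$, each $F_i$ has oscillation at most $2TR<2\varepsilon$, and no index is shattered. So assume $m\ge1$.

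*Step 1: a factorization.* Let $\Gamma(\theta,\theta')=\langle\psi(t\theta),\psi(t\theta')\rangle$. Let $B(\theta)$ be $W(-t\theta)$ followed by the projection onto tensors of degree one. This is a contraction, and

$$B(\theta)\psi(t\theta')=t\,\Gamma(\theta,\theta')(\theta'-\theta).$$

Exchanging the variables and taking adjoints, we also obtain

$$\psi(t\theta)^*B(\theta')^*=t\,\Gamma(\theta,\theta')(\theta-\theta')^*.$$

Up to an exchange of the two output summands, it follows that

$$t\,\Gamma(\theta,\theta')D(\theta-\theta')=\big((-B(\theta))\oplus\psi(t\theta)^*\big)\big(\psi(t\theta')\oplus B(\theta')^*\big).$$

Both factors are contractions. Inserting this into the factorization of $F_i$ gives vector-valued maps $u_i,v_i$ with

$$\Gamma(\theta,\theta')\big(F_i(\theta)-F_i(\theta')\big)=\langle u_i(\theta),v_i(\theta')\rangle,\qquad\|u_i\|_\infty\|v_i\|_\infty\le T/t=\varepsilon.\tag{5}$$

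*Step 2: each shattered index carries information.* Let $J$ be shattered by the points $\theta_\sigma$. Fix $i\in J$, and take $\theta=\theta_\sigma$ and $\theta'=\theta_{\sigma'}$ with $\sigma_i=1$ and $\sigma'_i=-1$. Then

$$\frac1{F_i(\theta)-F_i(\theta')}=\int_0^\infty e^{-\lambda(F_i(\theta)-s_i)}\,e^{-\lambda(s_i-F_i(\theta'))}\,d\lambda.$$

The right side is the inner product of two functions of $L_2$ norm at most $(2\varepsilon)^{-1/2}$. Tensoring them with the vectors in (5), we obtain $\Gamma(\theta,\theta')=\langle u'(\theta),v'(\theta')\rangle$ on these pairs, with $\|u'\|_\infty\|v'\|_\infty\le1/2$.

Let $\Psi_\pm$ have the columns $2^{-(|J|-1)/2}\psi(t\theta_\sigma)$, over all $\sigma$ with $\sigma_i=\pm1$. The inequality $\|U^*V\|_{\rm tr}\le\|U\|_{\rm HS}\|V\|_{\rm HS}$ now gives $\|\Psi_+^*\Psi_-\|_{\rm tr}\le1/2$.

Set $\rho_\sigma=\psi(t\theta_\sigma)\psi(t\theta_\sigma)^*$. These operators are supported on a common finite-dimensional space, and $\rho_{i,\pm}=\Psi_\pm\Psi_\pm^*$. By polar decomposition,

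$$\|\sqrt{\rho_{i,+}}\sqrt{\rho_{i,-}}\|_{\rm tr}=\|\Psi_+^*\Psi_-\|_{\rm tr}\le\tfrac12.$$

By (F1), $\|\rho_{i,+}-\rho_{i,-}\|_{\rm tr}\ge1$, and so $\|\rho_{i,\pm}-\rho\|_{\rm tr}\ge1/2$. Pinsker's inequality then yields

$$S(\rho)-\tfrac12S(\rho_{i,+})-\tfrac12S(\rho_{i,-})=\tfrac12\sum_\pm\operatorname{tr}\rho_{i,\pm}(\log\rho_{i,\pm}-\log\rho)\ge\tfrac18.$$

Summing over $i$ gives $|J|\le8S(\rho)$.

*Step 3: the total entropy is small.* We have $\operatorname{tr}\rho\mathcal N\le t^2R^2=m$. For $a=m/(m+P)$, the operator $\rho_0=(1-a)^Pa^{\mathcal N}$ has trace one. Since relative entropy is nonnegative,

$$S(\rho)\le-\operatorname{tr}\rho\log\rho_0\le P\log\Big(1+\frac mP\Big)+m\log\Big(1+\frac Pm\Big)\le3m\log(2P).$$

This proves the first assertion.

By (F2), applied to the functions $F_i/4$, the logarithm of the empirical $L_2$ covering number at scale $\varepsilon$ is at most an absolute constant times $(TR/\varepsilon)^2\log(2P)\log(8/\varepsilon)$. Dudley's entropy integral, truncated at $n^{-1/2}$, gives the second assertion. $\square$

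### Proof of Lemma 4.4

Call $\|X\|_\infty\|Y\|_\infty$ the cost of an expression $X(\theta)(D(\theta-\theta')\otimes I)Y(\theta')$. By rescaling, we may make its two factors equal.

Costs are subadditive. To add two expressions, place their left factors in a row and their right factors in a column. For direct sums, place the factors on the diagonal instead. For $G\otimes I$, tensor both factors with $I$. For adjoints, use

$$G(\theta)^*-G(\theta')^*=Y(\theta)^*\big(D(\theta-\theta')\otimes I\big)X(\theta')^*.$$

This proves part 1.

Part 2 follows from subadditivity, the identity

$$G(\theta)G'(\theta)-G(\theta')G'(\theta')=G(\theta)\big(G'(\theta)-G'(\theta')\big)+\big(G(\theta)-G(\theta')\big)G'(\theta'),$$

and $G\otimes G'=(G\otimes I)(I\otimes G')$.

For part 3, note that $h$ and $h^*$ are corners of $D(h)$. This gives the claim for linear maps. Also, $D(v)$ equals $v\oplus v^*$ followed by an exchange of summands, so $[D\circ v]\le[v]$. Substituting a factorization of $D(v(\theta))-D(v(\theta'))$ into that of $G$ gives the chain rule. $\square$

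### Proof of Lemma 4.5

Let $\operatorname{Sym}$ denote symmetrization of tensors, which is a contraction. Differentiating each component of $\psi$ gives

$$\partial_h\psi(u)=\operatorname{Sym}\,(h\otimes I)(\mathcal N+1)^{1/2}\psi(u)-(h^*\otimes I)\big(u\otimes\psi(u)\big).$$

With $h=v-v'$, we have

$$\psi(v)-\psi(v')=\int_0^1W(sv)\,\partial_h\psi\big((1-s)v'\big)\,ds.$$

In both terms of the integrand, the factor to the left of $h$ or $h^*$ is a contraction depending only on $v$. The factor to the right depends only on $v'$. For $u=(1-s)v'$, the right factors have norms $\sqrt{1+\|u\|^2}$ and $\|u\|$. Thus the integrand has cost at most $1+2(1-s)r$.

The argument for subadditivity applies to this integral, with $L_2[0,1]$ in place of a finite direct sum. Integrating the cost gives $1+r$. $\square$

### Proof of Lemma 4.6

The two types of kernel have feature maps $\xi(z)\otimes I$ and $\xi(z)\otimes z^*$. Let $c_j$ represent $f_j$ as in (1). For $j=1$ and for separable layers, take $Q_j=c_j$. For a product layer, induction gives

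$$z_j=\big(\xi(z_{j-1})^*\otimes\Phi_{j-1}^*Q_{j-1}\big)c_j=\Phi_j^*(I\otimes Q_{j-1})c_j.$$

So we take $Q_j=(I\otimes Q_{j-1})c_j$. $\square$

### Proof of Theorem 4.1

Fix the sample. Write $\operatorname{vec}Q=\sum_bQe_b\otimes e_b$. We regard $\xi$ as a function of $v=\operatorname{vec}z/\sqrt d$, namely $\xi(v)=(s\mapsto\psi(sv))$ in the Fock-valued space $L_2(\nu)$. Only $\|v\|\le1$ will occur.

*Step 1: finite-dimensional features.* For $0<\tau\le1$, let $K=\lceil2\gamma^2+2\log(1/\tau)\rceil$. For $s\le\gamma$, define $\tilde\xi(v)(s)$ by rounding $s$ down to a multiple of $\tau$ in $\psi(sv)$ and discarding the tensors of degree above $K$. For $s>\gamma$, set $\tilde\xi(v)(s)=0$.

Rounding causes an error of at most $\tau$. By the Poisson tail bound, the discarded tensors have squared norm at most $e^{(e-1)\gamma^2-K}\le\tau^2$. Therefore

$$\|\xi(v)-\tilde\xi(v)\|\le\eta:=2\tau+\nu((\gamma,\infty))^{1/2}.$$

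The map $\tilde\xi$ takes values in the unit ball of a fixed space of dimension $M\le(1+\gamma/\tau)(1+d^2)^K$. It is a finite direct sum of projected maps $v\mapsto\psi(sv)$, with $s\le\gamma$, applied to a fixed vector of norm at most one. Lemmas 4.4 and 4.5 give $[\tilde\xi]\le\gamma(1+\gamma)$.

*Step 2: parameters of bounded norm.* Let $\theta=(w_1,\dots,w_L,p)$ range over a product of unit balls. For each sample point $x_i$, set $\tilde\Phi_1=\phi_1(x_i)$ and define

$$\tilde v_j=(\tilde\Phi_j^*\otimes I)w_j,\qquad\tilde\Phi_{j+1}=\tilde\xi(\tilde v_j)\otimes I\quad\text{or}\quad\tilde\xi(\tilde v_j)\otimes\tilde\Phi_j\qquad(j<L),$$

according to the type of layer $j+1$. Put

$$F_i(\theta)=\|\tilde\Phi_L^*w_L-y_ip\|^2.$$

All $\tilde\Phi_j$ are contractions. Lemma 4.4 gives $[\tilde v_j]\le[\tilde\Phi_j]+1$, and hence

$$[\tilde\Phi_{j+1}]+1\le(1+\gamma+\gamma^2)\big([\tilde\Phi_j]+1\big).$$

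With $\Lambda=(1+\gamma+\gamma^2)^{L-1}$, we conclude that $[F_i]\le4(\Lambda+1)\le8\Lambda$.

Over all $i$ and $\theta$, the ranges of $\tilde\Phi_j$ lie in one space of dimension at most $ndM^{j-1}$. Projecting each $w_j$ accordingly does not change any $F_i$. Thus Proposition 4.3 applies with

$$T=8\Lambda,\qquad R=\sqrt{L+1},\qquad P\le(L+1)nd^2M^{L-1}.$$

*Step 3: approximation of the network.* Given $f\in\mathcal F_L$ and $p$, use Lemma 4.6 to choose $w_j=\operatorname{vec}Q_j/\sqrt d$ for $j<L$ and $w_L=Q_Lp$. These vectors have norm at most one. They satisfy

$$\operatorname{vec}z_j/\sqrt d=(\Phi_j^*\otimes I)w_j\quad(j<L),\qquad f(x_i)p=\Phi_L^*w_L.$$

Let $\delta_j$ be the maximum of $\|\Phi_j-\tilde\Phi_j\|$ over the sample, and let $\omega$ be the modulus of continuity of $\xi$. Then

$$\delta_1=0,\qquad\delta_{j+1}\le\delta_j+\omega(\delta_j)+\eta.\tag{6}$$

Each coordinate of the loss vector in (4) differs from $F_i(\theta)$ by at most $4\delta_L$.

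*Step 4: choice of the parameters.* Suppose that $\nu$ is supported in $[0,\gamma]$, and take $\tau=1/n$. Then $\omega(\delta)\le\gamma\delta$, so (6) gives $\delta_L\le2L\Lambda/n$. Also, $\log(2P)$ is at most an absolute constant times $L(\gamma^2+\log(2n))\log(2d)$. Proposition 4.3 and symmetrization give the first bound.

For a general radial kernel, $\omega(\delta)\le\sqrt{2A}\,\delta^{b/2}$. Evaluating $1-\kappa$ at $\|z\|_2=1/\gamma$ gives

$$(1-e^{-1/2})\,\nu((\gamma,\infty))\le A\gamma^{-b}.$$

By (6), $\delta_L\lesssim\eta^{a}$ for some $a>0$ depending only on $b$ and $L$. We can therefore take $\gamma=1/\tau=(2/\varepsilon)^C$ so that $8\delta_L\le\varepsilon$. Then $\Lambda$ and $K$ are bounded by polynomials in $1/\varepsilon$, and the second bound follows. $\square$

### Proof of Lemma 4.8

Start with the residual $c'=c$. If $\|V_i^*c'\|>\varepsilon$ for some $i$, choose unit vectors $u,v$ with $u^*V_i^*c'v>\varepsilon$, and replace $c'$ by $c'-\varepsilon V_iuv^*$. This lowers $\|c'\|_{\rm HS}^2$ by more than $2\varepsilon^2-\varepsilon^2=\varepsilon^2$. The process therefore stops within $\|c\|_{\rm HS}^2/\varepsilon^2$ steps. $\square$

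### Proof of Theorem 4.7

Fix the sample. We measure the distance between two arrays by the largest norm of the difference of corresponding entries. Say that a set of arrays has *entropy at most $h$ at scale $\varepsilon$* if it can be divided into at most $e^h$ classes of diameter at most $\varepsilon$.

If the loss class (4) has this property, Massart's finite class lemma gives $\hat R_n(\mathcal L)\le\varepsilon+4\sqrt{2(h+\log2)/n}$. It therefore suffices to obtain $h\le d^\alpha(2\log(2nd)/\varepsilon)^C$.

*Part 1.* Call a set *small* if its entropy is at most $d(2\log(2n)/\varepsilon)^C$ at every scale $\varepsilon\le1$, for some $C$. Let the network and $\|p\|\le1$ vary, and consider

$$\mathcal V_j=\{(z_j(x_i)p)_i\},\qquad\mathcal G_j=\{(\kappa(z_j(x_i)-z_j(x_l)))_{i,l}\}.$$

We prove by induction on $j$ that both sets are small.

Suppose that $\mathcal G_1,\dots,\mathcal G_{j-1}$ are small. By Lemma 4.6, $\Phi_j(x_i)=g_i\otimes A_i$. Here $A_i$ is $I$ or $\phi_1(x_i)$, and it does not depend on the network. The matrix $H=(\langle g_i,g_l\rangle)_{i,l}$ is an entrywise product, possibly empty, of members of the earlier sets $\mathcal G_{j'}$. Their entries lie in $[0,1]$, so the set of possible $H$ is small.

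Apply Lemma 4.8 to the vector $Q_jp$. It approximates every $z_j(x_i)p$ within $\varepsilon$ by

$$\varepsilon\sum_{t=1}^MH_{i,i_t}A_i^*A_{i_t}u_t,\qquad M\le\varepsilon^{-2}.$$

Record $M$, the indices $i_t$, and the class of $H$ at scale $\varepsilon^2$. Record also the class of each $u_t$ in a partition of the sphere into $(C/\varepsilon^2)^d$ sets of diameter $\varepsilon^2$. Two elements of $\mathcal V_j$ with the same record differ by at most $2\varepsilon+2\varepsilon^3M\le4\varepsilon$. Counting the records shows that $\mathcal V_j$ is small.

Next, put $\mathsf m(u)=d^{-1}\sum_a|\sqrt d\,u_a|^\beta$ for $u\in\mathbb R^d$. Then

$$-\log\kappa(z)=\frac{\gamma^\beta}d\sum_b\mathsf m(ze_b).$$

We have $\mathsf m(u)\le\|u\|^\beta$. The function $\sqrt{\mathsf m}$ is subadditive, by the subadditivity of $|t|^{\beta/2}$ and Minkowski's inequality. Thus, for $\|u\|,\|u'\|\le2$,

$$0\le\mathsf m(u)\le4,\qquad|\mathsf m(u)-\mathsf m(u')|\le4\|u-u'\|^{\beta/2}.$$

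Fix a network and sample $\lceil C\varepsilon^{-2}\log(2n)\rceil$ columns $b$ uniformly. By Hoeffding's inequality and a union bound, some such sample estimates the average of $\mathsf m((z_j(x_i)-z_j(x_l))e_b)$ within $\varepsilon$ for all pairs $i,l$.

Each sampled column defines an element $(z_j(x_i)e_b)_i$ of $\mathcal V_j$. Record its class at scale $\varepsilon^{2/\beta}$. Two elements of $\mathcal G_j$ with the same record differ by at most $10\gamma^\beta\varepsilon$. So $\mathcal G_j$ is small, which completes the induction.

Finally, the classes of $(f(x_i)p)_i$ and of $p$ at scale $\varepsilon$ determine the loss vector within $8\varepsilon$. Hence $\mathcal L$ is small.

*Part 2.* Let $h_j(\varepsilon)$ be the entropy of $\{(z_j(x_i))_i\}$ at scale $\varepsilon$. Partition the arrays of layer $j-1$ at scale $(\varepsilon/A)^{1/a}$, and fix a representative $(\bar z_i)_i$ of each class. For a network in that class, $z_j(x_i)$ is within $\varepsilon$ of $\phi_j(\bar z_i)^*c_j$.

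Since $\|c_j\|_{\rm HS}^2\le d$, Lemma 4.8 applies to the fixed operators $V_i=\phi_j(\bar z_i)$ with $M\le d/\varepsilon^2$. Record $M$, the indices $i_t$, and the classes of the vectors $u_t,v_t$ at scale $\varepsilon^2/d$. Networks with the same representative and the same record differ at layer $j$ by at most $6\varepsilon$. Thus

$$h_j(6\varepsilon)\le h_{j-1}\big((\varepsilon/A)^{1/a}\big)+Cd^2\varepsilon^{-2}\log(2nd/\varepsilon).$$

For $j=1$, use $V_i=\phi_1(x_i)$ and omit the first term. Iterating, and adding a partition for $p$, gives the required bound.

The Pauli kernels satisfy the hypothesis, since (3) gives $\|\xi(z)-\xi(z')\|^2\le2\gamma^\beta\|z-z'\|^\beta$. $\square$

### Proof of Lemma 5.2

*The action on the basis.* Write $d=2^m$ and $V=\mathbb F_2^{\alpha m}$. In both cases, $V$ acts on the indices $\iota$, and there are orthogonal matrices $U_v$, $v\in V$, and a map $\pi$ from the indices to $V$ such that

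$$U_vb_\iota=\pm b_{\iota+v},\qquad\pi(\iota+v)=\pi(\iota)+v.$$

For the entrywise basis, index the rows by $V$, and take $U_ve_a=e_{a+v}$ and $\pi(a,b)=a$. For the Pauli basis, take $U_v=b_v$ and let $\pi$ be the identity.

Both bases satisfy $\sum_\iota b_\iota b_\iota^*=\sum_\iota b_\iota^*b_\iota=d^2I$. By (F3), for any numbers $w_\iota\in\{0,1\}$, there are signs such that

$$c=\frac1{K_d\,d}\sum_\iota\pm w_\iota b_\iota\quad\text{satisfies}\quad\|c\|\le1,\qquad\zeta_\iota(c)=\pm\frac{w_\iota}{K_d}.\tag{7}$$

*The code.* Identify $V$ with the additive group of $\mathbb F_q^r$. The homogeneous polynomials of degree $q-1$ in $r$ variables form a space of dimension $n_0$. Their degree in each variable is below $q$, so they are determined by their values on $\mathbb F_q^r$. Hence there are points $v_1,\dots,v_{n_0}$ at which these polynomials take arbitrary prescribed values.

For such a polynomial $G$, the coefficient of $t^{q-1}$ in $G(a+tv_i)$ is $G(v_i)$. The sum $\sum_{t\in\mathbb F_q}t^k$ is zero for $0\le k<q-1$ and is one for $k=q-1$. Therefore

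$$\sum_{t\in\mathbb F_q}G(a+tv_i)=G(v_i)\qquad(a\in V).\tag{8}$$

*The matrices.* Define the contractions $x_i=q^{-1}\sum_{t\in\mathbb F_q}U_{tv_i}$. Fix an additive surjection $\chi:\mathbb F_q\to\mathbb F_2$. Given $\sigma$, choose $G$ with $(-1)^{\chi(G(v_i))}=\sigma_i$ for all $i$. Put $w_\iota=\chi(G(\pi(\iota)))\in\{0,1\}$, and take $c$ from (7). Then

$$qK_d\,\zeta_\iota(x_ic)=\sum_{t\in\mathbb F_q}\pm w_{\iota+tv_i}.$$

This is an integer in $[-q,q]$. The signs do not affect its parity, which is $\chi(G(v_i))$ by (8). $\square$

### Proof of Lemma 5.3 and Remark 5.4

Since $0<\beta<2$, we can write

$$\gamma^\beta|t|^\beta=\int_0^\infty(1-\cos\omega t)\,d\mu(\omega),$$

where $d\mu$ is a positive constant times $\omega^{-1-\beta}d\omega$. Let

$$\Omega=\Big[\pi qK_d,\ \pi qK_d\Big(1+\frac1{4q}\Big)\Big],\qquad\lambda=\mu(\Omega).$$

Then $q^{-3}K_d^{-2}\lesssim\lambda\lesssim1$. Define

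$$\kappa_0(z)=\frac1{d^2}\sum_\iota\int_\Omega\cos(\omega\zeta_\iota(z))\,d\mu,\qquad\kappa_1(z)=\exp\Big(-\frac1{d^2}\sum_\iota\int_{\Omega^c}\big(1-\cos(\omega\zeta_\iota(z))\big)\,d\mu\Big).$$

Both functions are positive definite, and $\kappa=e^{-\lambda}\kappa_1e^{\kappa_0}$. Expanding $e^{\kappa_0}$ shows that $\kappa-\kappa_2$ is positive definite, where $\kappa_2=e^{-\lambda}\kappa_1\kappa_0$. Hence the RKHS of $\kappa_2$ embeds contractively into that of $\kappa$. In its own RKHS, the function $\kappa_2$ has squared norm $\kappa_2(0)=\lambda e^{-\lambda}$. Thus

$$g=(e^{-\lambda}/\lambda)^{1/2}\kappa_1\kappa_0$$

has norm at most one in the RKHS of $\kappa$.

For $z$ as in the lemma and $\omega\in\Omega$, we have $\omega\zeta_\iota(z)=\pi m_\iota+u$ with $|u|\le\pi/4$. So $s\,\kappa_0(z)\ge\lambda/\sqrt2$. By (3), $\kappa_1(z)\ge\kappa(z)\ge e^{-\gamma^\beta}$. Consequently, $s\,g(z)\gtrsim\sqrt\lambda$, which proves the lemma.

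For Remark 5.4, use the Pauli basis and replace $\mu$ by a measure of mass $\lambda=(2\pi qK_d)^{-2}$ on $\Omega$. The kernel $\kappa=e^{\kappa_0-\lambda}$ is real analytic, and

$$2(1-\kappa(z))\le2(\lambda-\kappa_0(z))\le\|z\|_2^2.$$

Its feature map is therefore $1$-Lipschitz. The argument above gives $s\,g(z)\gtrsim(qK_d)^{-1}$, so the following proof of part 3 applies with $L=2$. $\square$

### Proof of Theorem 5.1

A minimizer of the empirical risk up to error $\varepsilon/3$ has expected excess risk at most $2\Delta_n+\varepsilon/3$. Parts 1 and 2 thus follow from Theorems 4.1 and 4.7. We prove part 3.

*Step 1: networks that realize every sign pattern.* Take the points $x_i$ from Lemma 5.2. Given $\sigma$, let $f_1(x)=xc$, with $c$ from that lemma. Lemma 5.3 gives

$$\sigma_i\,g(f_1(x_i))\gtrsim q^{-3/2}K_d^{-1}.$$

If $L=2$, set $f_2(z)=g(z)I$.

If $L>2$, apply (7) with all $w_\iota=1$. This gives a contraction $h$ with $\kappa(th)=\exp(-(\gamma|t|/K_d)^\beta)$. The function

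$$g'(z)=\tfrac12\big(\kappa(z-h)-\kappa(z+h)\big)$$

has RKHS norm at most one. The value $g'(th)$ is odd in $t$, and for $0\le t\le1$,

$$g'(th)\ge\tfrac12e^{-(2\gamma)^\beta}(\gamma/K_d)^\beta\big((1+t)^\beta-(1-t)^\beta\big)\gtrsim t/K_d^2.$$

Set $f_2(z)=g(z)h$, $\ f_j(z)=g'(z)h$ for $2<j<L$, and $f_L(z)=g'(z)I$.

In either case, all layers have module norm at most one. We obtain $f_\sigma\in\mathcal F_L$ with

$$f_\sigma(x_i)=t_iI,\qquad\eta\le\sigma_it_i\le1,\qquad\eta\gtrsim q^{-3/2}K_d^{-2L},$$

where $\eta$ does not depend on $\sigma$.

*Step 2: a lower bound for every learning rule.* Draw $\sigma$ uniformly. Given $\sigma$, let $(x,y)=(x_i,\sigma_iI)$, with $i$ uniform in $\{1,\dots,n_0\}$. Then

$$\mathcal R(f_\sigma)\le(1-\eta)^2\le1-\eta.$$

Fix a unit vector $p$. Conditionally on $n$ samples, the sign $\sigma_i$ at an unseen point is still uniform. At such a point, any prediction satisfies $\mathrm E\|\hat f(x_i)p-\sigma_ip\|^2\ge1$. Since $\mathcal R(\hat f)\ge\mathrm E_{x,y}\|(\hat f(x)-y)p\|^2$, the expected risk averaged over $\sigma$ is at least $1-n/n_0$.

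For some $\sigma$, the expected excess risk is therefore at least $\eta-n/n_0$. It follows that

$$N(d,\eta/2)\ge\eta\,n_0/2.\tag{9}$$

*Step 3: choice of the code.* We may assume $\delta<1$. Let $r$ tend to infinity through even integers, and let $q$ be the least power of two with $q\ge r^{4/\delta}$. Since $r\le2\log_2d$, both $q$ and $1/\eta$ are bounded by fixed powers of $\log d$. Moreover,

$$n_0\ge(q/r)^{r-1}\ge q^{(1-\delta/4)(r-1)}\ge d^{\alpha-\delta/2}/q.$$

For large $r$, (9) gives $N(d,(\log d)^{-C_\delta})\ge d^{\alpha-\delta}$. This proves part 3.

A bound $N(d,\varepsilon)\le d^a\operatorname{poly}(1/\varepsilon)$ thus forces $a\ge\alpha-\delta$ for every $\delta>0$. Together with parts 1 and 2, this gives the three exponents. $\square$
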